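# An Exponential Barrier Below the Breakdown Point of Byzantine-Robust Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Malinovsky, Demidovich and Richtárik proved that Byzantine-robust Muon converges when the relative heterogeneity $B$, measured by a first moment of the nuclear norm, is small. We determine how far this condition can be relaxed. With a Byzantine fraction $\delta$ and no additive heterogeneity, stationary points can be identified exactly when $B<B_\star=2(1-2\delta)/(1-\delta)$. In Euclidean geometry, this whole range can be solved in polynomially many rounds. In the Muon geometry with $\delta<1/3$, there is a second sharp threshold at $B=1$. Below it, polynomially many rounds suffice. Above it, every randomized method needs a number of rounds exponential in the smaller of the matrix dimension and the number of Byzantine workers, even with exact gradients and full access to worker identities and histories. For methods based on robust aggregation, the threshold is exactly $B_\star/2$, and Muon with a suitable aggregator attains it. We also determine the corresponding error floors. The upper bound at $B<1$ rests on a dimension-free trimming lemma for matrices.

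## 1 Introduction

Muon [1] orthogonalizes a momentum matrix before each update, which amounts to a trust-region step in the operator norm [2]. In distributed training, some workers may be Byzantine and send arbitrary messages. The usual defense applies a robust aggregator to the worker momenta [3, 4].

Malinovsky, Demidovich and Richtárik [5] combine the two ideas, extending the Euclidean analysis of Bolatov et al. [6]. They assume that the good gradients deviate from $\nabla f$ by at most $B\|\nabla f\|_*+\zeta$ on average. For an aggregator with error factor $c\delta$ and $4c\delta B<1$, they prove convergence to the floor $4c\delta\zeta/(1-4c\delta B)$. Their concrete aggregator, the dual-norm geometric median, has $c\delta=4/B_\star$, where

$$B_\star:=\frac{2(1-2\delta)}{1-\delta}.$$

They note that existing lower bounds do not establish the optimality of their floor.

Those lower bounds are mainly of two kinds. Karimireddy et al. [4] and Allouah et al. [7] use pairs of indistinguishable instances. Such arguments cannot show that a solvable problem takes long to solve. Shi et al. [8] and Ruan et al. [9] obtain their aggregator-dependent bounds by choosing the aggregator adversarially. In the Euclidean setting with exact gradients, Gaucher et al. [10] observe that aggregation followed by gradient descent already attains the optimal error up to constants, without using worker identities. For Muon without adversaries, gradient noise is known to cost factors polynomial in the dimension [11, 12].

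We show that in the Muon geometry, Byzantine workers can make a solvable problem exponentially slow for every method. To our knowledge, no such gap was known in Byzantine-robust optimization. The closest analogue we know concerns optimization with inexact function values [13]. Table 1 summarizes the results.

**Table 1.** Guarantees in the Muon geometry for $\delta<1/3$, with $b$ Byzantine workers and smaller matrix dimension $r$. The floor in the third row refers to the best queried point.

| Methods | Range | Error floor | Above the range | Threshold at $\delta=0.2$ |
|---|---|---|---|---|
| Muon with geometric median [5] | $B<B_\star/16$ | $\le\zeta/(B_\star/16-B)$ | not studied | $3/32$ |
| Aggregation-based (Theorems 2, 4) | $B<B_\star/2$ | $\zeta/(B_\star/2-B)$, sharp | $e^{\Omega(r)}$ rounds | $3/4$ |
| Any, polynomially many rounds (Theorems 1, 3) | $B<1$ | $\zeta/(1-B)$, sharp | $e^{\Omega(\min\{b,r\})}$ rounds | $1$ |
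| Any, unlimited rounds (Proposition 5) | $B<B_\star$ | $\le 2\zeta/(B_\star-B)$ | impossible | $3/2$ |

## 2 Contribution

- **A lower bound for all methods.** For $B>1$, every method needs exponentially many rounds, although the problem is solvable up to $B_\star$. The attack only requires Byzantine workers to follow the protocol on fixed losses.
- **A matching algorithm.** For $B<\min\{1,B_\star\}$, Muon steps combined with the elimination of candidate good sets need $O(nL\Delta/\varepsilon^2)$ rounds, in every dimension.
- **The exact limit of robust aggregation.** The threshold $B_\star/16$ of [5], which also determines its floor, can be raised by a factor of 8. No aggregator, worker momentum or server optimizer raises it further in subexponentially many rounds.

## 3 Preliminaries

Let $\mathcal X=\mathbb R^{d_1\times d_2}$ and $r=\min\{d_1,d_2\}$. Unless stated otherwise, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ the nuclear norm and $\|\cdot\|_2$ the Frobenius norm. Among $n$ workers, at most $b$ are Byzantine, where $1\le b<n/2$ and $\delta=b/n$. The unknown good set $\mathcal G$, of size $G$, thus belongs to $\mathcal S:=\{S\subseteq[n]:|S|\ge n-b\}$. Starting from $x^0=0$, we seek a stationary point of $f=\frac1G\sum_{i\in\mathcal G}f_i$.

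**Assumptions.** We use the assumptions of [5].

**Assumption 1 (Smoothness).** We have $f(x^0)-\inf f\le\Delta$, and $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$ for all $i\in\mathcal G$ and all $x,y$.

**Assumption 2 ($(B,\zeta)$-heterogeneity).** For all $x$,
$$\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|_*\le B\|\nabla f(x)\|_*+\zeta .$$

Gradients are exact except in Theorem 4. There, as in [5], the noises are conditionally centered, conditionally independent across good workers, and have conditional Euclidean variance at most $\sigma^2$. The constant $\kappa$ satisfies $\|\cdot\|_*\le\kappa\|\cdot\|_2$.

**Methods.** In each of $K$ rounds, the server broadcasts a query point and receives one message from each worker, labelled by its sender. All good workers apply the same deterministic rule to the past queries and their own gradients. For example, they may send the gradient or a momentum. The server may be randomized and has unlimited memory and computation. At the end it outputs a point.

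**Robust aggregation.** For messages $z_1,\dots,z_n$ and a nonempty set $S$, write
$$\mu_S=\frac1{|S|}\sum_{i\in S}z_i,\qquad D_S=\frac1{|S|}\sum_{i\in S}\|z_i-\mu_S\|_* .$$
In [5], an aggregator is $(\delta,c)$-robust if its expected distance from $\mu_{\mathcal G}$ is at most $c\delta$ times the expected average pairwise distance of the good messages. That pairwise distance is at least $D_{\mathcal G}$. If $n-b$ messages coincide, such an aggregator must return their common value. This is the only property that our second lower bound uses.

**Definition 1.** A method is *aggregation-based* if, in every round in which $n-b$ messages coincide, the server uses that round's messages only through their common value.

This class contains the algorithms of [5], including the variants with weight decay, extrapolation, inexact orthogonalization and second-moment aggregators.

## 4 Limits of Robust Non-Euclidean Optimization

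### 4.1 Lower Bounds

**Theorem 1 (All methods).** For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $\varepsilon>0$ and
$$\min\{b,r\}\ge C,\qquad L\Delta\ge C\varepsilon^2/\delta,\qquad (1+\gamma-B)\,\varepsilon\le\zeta .$$
For every $K$-round method, there are an instance satisfying Assumptions 1–2 and an attack such that, with probability at least $1-(K+1)e^{-\min\{b,r\}/C}$, all queries and the output satisfy $\|\nabla f(x)\|_*\ge\varepsilon$.

For $B>1$ and small $\gamma$, the last condition holds for every $\varepsilon$, even when $\zeta=0$. For $B<1$, the theorem gives the floor $\zeta/(1-B)$.

**Theorem 2 (Aggregation-based methods).** For aggregation-based methods, Theorem 1 holds with $r$ in place of $\min\{b,r\}$ and with the last condition replaced by $\big((1+\gamma)B_\star/2-B\big)\varepsilon\le\zeta$.

Both theorems are proved in Appendix A. To see the mechanism, let $e_j$ be the diagonal matrix units and $\bar e$ their average. Most workers report approximately $\bar e$, and for each $j$ a small team adds a spike in direction $-e_j$. Only a small hidden set $J$ of teams is good, so
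$$\nabla f\approx\bar e-\frac1{|J|}\sum_{j\in J}e_j .$$
This matrix has nuclear norm close to 2, and the heterogeneity is also close to 2. Yet its average over $J$ is zero, so the messages reveal no descent direction. The main difficulty is to make $f$ bounded below while keeping Assumption 2 everywhere. When $\zeta=0$, all good gradients must vanish at every stationary point of $f$.

### 4.2 Algorithm Description

Theorem 2 shows that matching Theorem 1 requires more than aggregation. Our method keeps a family of candidate good sets and takes Muon steps along their average gradient.

Let $w_S=\frac n{|S|}\mathbf 1_S\in[0,2]^n$. A nonempty family $\mathcal E\subseteq\mathcal S$ is *$\nu$-decorrelated* if $\operatorname{Cov}(w_S)\preceq\nu nI$ for $S$ uniform on $\mathcal E$.

**Algorithm 1 (Muon with Elimination).** Input: $B,\zeta,L,\Delta$ and tolerances $\nu,\varepsilon_0>0$. Set $\eta=\varepsilon_0/L$ and $\mathcal F=\mathcal S$.

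1. Start a phase. Choose a largest $\nu$-decorrelated family $\mathcal E_0\subseteq\mathcal F$. Set $\mathcal E=\mathcal E_0$, $x=x^0$, and budgets $a_S=\Delta$ for $S\in\mathcal E$.
2. Request the gradients at $x$. Delete from $\mathcal E$ and $\mathcal F$ every $S\in\mathcal E$ with
$$D_S>B\|\mu_S\|_*+\zeta\qquad\text{or}\qquad a_S<\eta\|\mu_S\|_*-L\eta^2/2 .$$
3. If $|\mathcal E|<|\mathcal E_0|/2$, go to step 1.
4. Let $\bar\mu$ be the average of $\mu_S$ over $\mathcal E$. If $\|\bar\mu\|_*\le\varepsilon_0$, output $x$.
5. Choose $v\in\arg\max_{\|v\|\le1}\langle\bar\mu,v\rangle$. Set $x\leftarrow x-\eta v$ and $a_S\leftarrow a_S-\eta\langle\mu_S,v\rangle+L\eta^2/2$ for $S\in\mathcal E$. Go to step 2.

### 4.3 Convergence Guarantees

The proofs are in Appendices B and C.

**Theorem 3 (Matching Theorem 1).** Let Assumptions 1–2 hold with $B<\min\{1,B_\star\}$, and let $\gamma\in(0,1)$ and $\varepsilon>0$. For suitable $\nu,\varepsilon_0$ and under any attack, Algorithm 1 stops within $C'n(1+L\Delta/\varepsilon^2)$ rounds, where $C'$ depends only on $B,\delta,\gamma$. Its output satisfies
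$$\|\nabla f(x)\|_*\le(1+\gamma)\,\frac{2-B}{B_\star-B}\cdot\frac{\zeta}{1-B}+\varepsilon .$$
A variant with the same round bound queries a point with $\|\nabla f(x)\|_*\le(1+\gamma)\zeta/(1-B)+\varepsilon$.

For $\delta<1/3$, the threshold is therefore exactly 1, independently of $\delta$. The floor $\zeta/(1-B)$ is exact for the best queried point. For the output, it is tight up to the factor $(2-B)/(B_\star-B)\le(1-\delta)/(1-3\delta)$.

Next we consider the algorithm of [5]. Good workers send $m_i^0=g_i^0$ and $m_i^k=(1-\alpha)m_i^{k-1}+\alpha g_i^k$, where $g_i^k$ is a stochastic gradient at $x^k$. The server aggregates the messages into $m^k$ and sets $x^{k+1}=x^k-\eta v^k$ with $v^k\in\arg\max_{\|v\|\le1}\langle m^k,v\rangle$.

**Theorem 4 (Matching Theorem 2).** Let Assumptions 1–2 hold in any norm, and let $B<\theta<B_\star/2$. There are a robust aggregator and a tie-breaking rule for $v^k$ such that this method is aggregation-based and, for all $\eta>0$ and $\alpha\in(0,1]$,
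$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|_*\le\frac1{\theta-B}\left(\zeta+\frac\Delta{\eta K}+\frac{2L\eta}\alpha+3\kappa\sigma\sqrt\alpha+\frac{3\kappa\sigma+B\|\nabla f(x^0)\|_*}{\alpha K}\right).$$

Letting $\theta\uparrow B_\star/2$ gives the floor of Theorem 2. For $B_\star/2<B<\min\{1,B_\star\}$, Algorithm 1 is exponentially faster than every aggregation-based method.

The last result shows that the barrier at $B=1$ comes from the geometry and from the limit on rounds.

**Proposition 5 (Breakdown point).**

(i) In any norm, if $B<B_\star$, then $O(|\mathcal S|(1+L\Delta/\varepsilon^2))$ rounds suffice to output a point with $\|\nabla f\|_*\le2\zeta/(B_\star-B)+\varepsilon$.

(ii) If $B\ge B_\star$, then for every method some instance forces $\mathbb E\|\nabla f\|_*\ge\sqrt{2\delta L\Delta}$ at the output.

(iii) If both norms are Euclidean, $B<B_\star$ and $\zeta=0$, then an aggregation-based method outputs a point with $\|\nabla f\|_2\le\varepsilon$ in $O(1+L\Delta/\varepsilon^2)$ rounds.

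The hidden constants depend only on $B$ and $\delta$.

In particular, fix $\delta<1/3$, $1<B<B_\star$, $\zeta=0$ and a sufficiently large value of $L\Delta/\varepsilon^2$. For $r\ge n$, the optimal number of rounds is $e^{\Theta(n)}$ in the Muon geometry and $O(1)$ in Euclidean geometry.

**Scope and limitations.** The upper bounds count rounds. Both servers perform computations exponential in $n$, and $C'$ grows very quickly near the thresholds. The boundary cases $B=1$ and, for aggregation-based methods, $B=B_\star/2$ remain open. The hard instances are non-convex, so they do not address the star-convex theorem of [5]. They also use the fact that Assumption 1 bounds the initial gap of $f$ but not that of each $f_i$ (see Remark 1).

## 5 Conclusion

For $\delta<1/3$, Byzantine-robust optimization in the Muon geometry has a polynomial, an exponential and an impossible regime, separated at $B=1$ and $B=B_\star$. Robust aggregation covers exactly half of the solvable range. Reaching the threshold $B=1$ with polynomial server computation is a natural next question.

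## References

[1] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[2] D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. 2025.

[3] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.

[4] S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.

[5] G. Malinovsky, Y. Demidovich, P. Richtárik. Byzantine-robust Muon: Resilient momentum orthogonalization for distributed learning. arXiv:2611.13137.

[6] A. Bolatov, S. Horváth, M. Takáč, E. Gorbunov. Byzantine-robust optimization under $(L_0,L_1)$-smoothness. arXiv:2603.12512.

[7] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. arXiv:2309.13591.

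[8] Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.

[9] B. Ruan, X. Wang, Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179.

[10] R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329.

[11] J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

[12] F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon. arXiv:2606.14560.

[13] C. Jin, L. T. Liu, R. Ge, M. I. Jordan. On the local minima of the empirical risk. arXiv:1803.09357.

[14] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.

[15] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

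[16] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[17] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[18] B. Regula, L. Lami, N. Datta. Tight relations and equivalences between smooth relative entropies. arXiv:2501.12447.

[19] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[20] D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.

## Appendix A: Analysis of the Lower Bounds

Hiding a random direction by concentration is a standard technique [13, 14]. Here the instance must also be realized by fixed good losses that satisfy Assumption 2 everywhere.

**Notation.** Choose an integer $q\ge4$ such that $\tau=1/q$ satisfies $(1+10\tau)/(1-2\tau)\le1+\gamma$. Put $h=2-4\tau\ge1$. Let $p\ge1$ and $N=pq\le r$.

All functions below depend only on the first $N$ diagonal entries $x_1,\dots,x_N$ of $x$. Their gradients are diagonal, so their nuclear norms are $\ell_1$ norms. Also, $\max_j|x_j|\le\|x\|$.

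Split $[N]$ into $p$ blocks of size $q$. Let $J$ contain one index from each block, chosen uniformly and independently. Define
$$\varrho(x)=\Big(1+\frac1N\sum_jx_j^2\Big)^{1/2},\qquad U(x)=\frac1N\sum_jx_j+\tau\varrho(x),\qquad s(x)=U(x)-\frac1p\sum_{j\in J}x_j .$$

**Lemma 1 (Concentration).** For every fixed $x$, $\ \mathbb P_J(s(x)\le0)\le e^{-p/q^3}$.

*Proof.* The average $\frac1p\sum_{j\in J}x_j$ has mean $\frac1N\sum_jx_j$. If $R_l$ is the range of the entries in block $l$, then $\sum_lR_l^2\le2\sum_jx_j^2\le2N\varrho^2$. Hoeffding's inequality bounds the probability by $\exp\big(-2p^2\tau^2\varrho^2/(2N\varrho^2)\big)=e^{-p/q^3}$. ∎

**Lemma 2 (Global extension).** For every $J$ there are functions $f$ and $y_j$, $j\in J$, with the following properties.

(a) On $\{s>0\}$ we have $f=s$, $y_j=x_j$ and $\|\nabla f\|_*\ge h$.

(b) The function $H:=\frac1p\sum_{j\in J}\|\nabla y_j\|_*$ satisfies $2H\le(1+\gamma)\min\{h,\|\nabla f\|_*\}$ everywhere.

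(c) $f(0)-\inf f\le31$, and $f$ and all $y_j$ are $L_q$-smooth, where $L_q$ depends only on $q$.

*Proof.* *Step 1 (construction).* Let
$$\lambda(t)=\frac{\min\{1,\operatorname{dist}(t,\mathbb Z)/\tau\}}{1-\tau},\qquad\psi(t)=\int_0^t(\lambda(u)-1)\,du,\qquad\omega(t)=\int_0^t(-1)^{\lfloor u\rfloor}\lambda(u)\,du .$$
The function $\lambda$ is 1-periodic with mean 1, vanishes on $\mathbb Z$, and satisfies $0\le\lambda\le1+2\tau$. Hence $|\psi|\le2\tau$, $0\le\omega\le1$ and $|\omega'|=\lambda$. Both $\psi'$ and $\omega'$ are Lipschitz.

Let $\chi:\mathbb R\to[0,1]$ be a $C^2$ function with $|\chi'|\le2$ that equals 1 on $(-\infty,-2]$ and 0 on $[-1,\infty)$. Let $\phi(0)=0$, and let $\phi'$ equal 0 on $(-\infty,-3]$, 10 on $[-2,-1]$ and 1 on $[0,\infty)$, with linear interpolation in between. Set
$$\bar\omega=\frac1p\sum_{j\in J}\omega(x_j),\qquad f=\phi(s)+4\chi(s)\,\bar\omega,\qquad y_j=x_j+\chi(s)\,\psi(x_j).$$
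Then
$$\nabla f=(\phi'+4\chi'\bar\omega)\nabla s+\frac{4\chi}p\sum_{j\in J}\omega'(x_j)e_j,\qquad\nabla y_j=\big(1-\chi+\chi\lambda(x_j)\big)e_j+\chi'\psi(x_j)\nabla s .$$

*Step 2 (properties (a) and (b)).* The gradient of the linear part of $s$ has $\ell_1$ mass $1-\tau$ on $J$ and $1-\tau$ off $J$. Since $\|\nabla\varrho\|_*\le1$, the masses of $\nabla s$ on and off $J$ both lie in $[1-2\tau,1]$. So $h\le\|\nabla s\|_*\le2$, which gives (a).

It also gives $H\le1+10\tau$, and hence $2H\le(1+\gamma)h$, everywhere. To finish (b), it suffices to show that at each point either $\|\nabla f\|_*\ge h$ or $\|\nabla f\|_*\ge2H$.

- If $s\ge-1$, then $\nabla f=\phi'\nabla s$ with $\phi'\ge1$, so $\|\nabla f\|_*\ge h$.
- If $-2\le s\le-1$, then $\phi'+4\chi'\bar\omega\ge2$. The mass of $\nabla f$ off $J$ is therefore at least $2(1-2\tau)=h$.
- If $s\le-2$, then $H=\frac1p\sum_{j\in J}\lambda(x_j)$. The mass of $\nabla f$ off $J$ is at least $\phi'/2$, and its mass on $J$ is at least $4H-\phi'$. Adding twice the first bound to the second gives $2\|\nabla f\|_*\ge4H$.

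*Step 3 (property (c)).* We have $f(0)=\tau$ and $f\ge-30$. The Hessian of $\varrho$ lies between $0$ and $I/N$. Hence $s$, $\bar\omega$ and $\psi(x_j)$ have gradients that are bounded in $\ell_1$ and Lipschitz from $\ell_\infty$ to $\ell_1$, with constants depending only on $q$. These two properties are preserved by composition with $\phi$ or $\chi$, and by products of bounded functions. ∎

**Proof of Theorem 1.** *Step 1 (workers).* Take $p=\lfloor\min\{b,r\}/q\rfloor$, $m=\lfloor b/N\rfloor$ and $G=n-b$. Form $N$ disjoint teams of $m$ workers, indexed by $[N]$. Call the remaining $n-Nm\ge G$ workers ordinary. The good set consists of the teams $j\in J$ and of $G-pm$ ordinary workers. With $\bar y=\frac1p\sum_{j\in J}y_j$, the good losses are
$$f_i=f+\bar y\quad\text{(ordinary)},\qquad f_i=f+\bar y-\frac G{pm}\,y_j\quad\text{(team }j).$$
Their average is $f$, and their heterogeneity is at most $\|\nabla\bar y\|_*+H\le2H$. Since $pm\ge b/(2q)$, they are $(4qL_q/\delta)$-smooth.

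*Step 2 (the messages hide $J$).* Assign the *reference loss* $U$ to every ordinary worker, and $U-\frac G{pm}x_j$ to every worker of team $j\in[N]$. These losses do not depend on $J$. Byzantine workers follow the protocol with their reference losses. By Lemma 2(a), each good loss equals its reference loss on the open set $\{s>0\}$.

Run the method with all workers holding their reference losses. The $K$ queries and the output of this run are independent of $J$. By Lemma 1, they all lie in $\{s>0\}$ with probability at least $1-(K+1)e^{-p/q^3}$. On this event, induction over the rounds shows that the true run with the same random seed coincides with the reference run. All its points then satisfy $\|\nabla f\|_*\ge h$. By averaging, some fixed $J$ has the same probability bound. Finally, $p/q^3\ge\min\{b,r\}/(2q^4)$.

*Step 3 (scaling).* Replace every loss $F$ by $\frac{\varepsilon\ell}hF(\cdot/\ell)$, where $\ell=\Delta/(31\varepsilon)$. Step 2 applies to the rescaled points and now gives $\|\nabla f\|_*\ge\varepsilon$. The initial gap is at most $\Delta$. The smoothness constant is at most $124qL_q\varepsilon^2/(\delta\Delta)$, which is at most $L$ for large $C$. By Lemma 2(b), the heterogeneity is at most
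$$(1+\gamma)\min\{\varepsilon,\|\nabla f\|_*\}\le B\|\nabla f\|_*+\max\{1+\gamma-B,0\}\,\varepsilon\le B\|\nabla f\|_*+\zeta .\qquad∎$$

**Proof of Theorem 2.** Take $p=\lfloor r/q\rfloor$ and fix a good set of size $G=n-b$. Give $G-b$ good workers the loss $f+\bar y$, and give the other $b$ the loss $f-\frac{G-b}b\bar y$. These losses are $(4qL_q/\delta)$-smooth and average to $f$. Their heterogeneity is
$$\frac{2(G-b)}G\|\nabla\bar y\|_*\le\frac{B_\star}2\cdot2H .$$

The Byzantine workers follow the protocol with the loss $U$. As long as the queries stay in $\{s>0\}$, there are $n-b$ workers with the gradient history of $U$, and their messages coincide. By Definition 1, the run then coincides with the run in which all $n$ workers hold $U$, which is independent of $J$. Steps 2 and 3 above now apply, with the extra factor $B_\star/2$ in the heterogeneity. ∎

**Remark 1 (Local losses bounded below).** Replace each $y_j$ by $T(y_j)$, where $T$ is bounded, equals the identity on $[-R,R]$, and has a 1-Lipschitz derivative with values in $[0,1]$. This does not increase $H$, and it makes every good loss bounded below. For $R$ large enough, the reference run stays in $\{\|x\|<R\}$ with probability arbitrarily close to one. The lower bounds therefore persist, but the local gaps depend on the method.

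## Appendix B: Analysis of Muon with Elimination

Discarding workers on the basis of their history goes back to [20]. Algorithm 1 discards candidate sets instead. The first lemma is a resilience argument in the sense of [15].

**Lemma 3 (Overlap).** In any norm, $\|\mu_S-\mu_T\|_*\le(D_S+D_T)/B_\star$ for all $S,T\in\mathcal S$.

*Proof.* Let $I=S\cap T$. Since $\sum_{i\in I}(z_i-\mu_S)=-\sum_{i\in S\setminus I}(z_i-\mu_S)$, we have $2|I|\,\|\mu_I-\mu_S\|_*\le|S|D_S$. Moreover, $|I|/|S|\ge1-b/(n-b)=B_\star/2$. Thus $\|\mu_I-\mu_S\|_*\le D_S/B_\star$. Add the same bound for $T$. ∎

The next lemma uses the energy-increment argument behind weak regularity and correlation rounding [16, 17].

**Lemma 4 (Decorrelation).** Every nonempty $\mathcal F\subseteq\mathcal S$ contains a $\nu$-decorrelated family of size at least $e^{-4/\nu^2}|\mathcal F|$. A subfamily containing at least half of a $\nu$-decorrelated family is $2\nu$-decorrelated.

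*Proof.* For $S$ uniform on $\mathcal E$, let $V(\mathcal E)=\frac1n\mathbb E\|w_S-\mathbb Ew_S\|_2^2\in[0,1]$. Choose a nonempty $\mathcal E\subseteq\mathcal F$ minimizing
$$V(\mathcal E)+\frac{\nu^2}4\log\frac{|\mathcal F|}{|\mathcal E|}.$$
The minimum is at most $V(\mathcal F)\le1$, which gives the size bound.

Suppose that $\mathcal E$ is not $\nu$-decorrelated. Then $Y=\langle u,w_S-\mathbb Ew_S\rangle/\sqrt n$ has $\mathbb EY^2>\nu$ for some unit vector $u$. Since $|Y|\le2$, we get $\mathbb E|Y|>\nu/2$. Split $\mathcal E$ into the nonempty parts $\{Y>0\}$ and $\{Y\le0\}$, and average over the parts in proportion to their sizes. By the law of total variance, $V$ decreases by at least $(\mathbb E|Y|)^2>\nu^2/4$. The logarithm increases by at most $\log2<1$. This contradicts minimality.

For the second claim, conditioning on an event of probability at least $1/2$ at most doubles $\mathbb EY^2$. ∎

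For real numbers, one can remove the largest few values and be left with a bounded remainder. The next lemma does this for matrices, with no dependence on the dimension. Its weights are matrix geometric means, a device used by Regula, Lami and Datta [18] to smooth quantum states.

**Lemma 5 (Matrix trimming).** Let $R>0$, $\tau\in(0,1)$ and $\|z_i\|_*\le R$ for $i\in[n]$. There are matrices $0\preceq P_i\preceq I$ and an inner-product norm $|\cdot|\ge\|\cdot\|_*$ on $\mathcal X$ such that
$$\frac1n\sum_iP_i\preceq\tau I,\qquad|(I-P_i)z_i|^2\le R^2/\tau\quad\text{for all }i.$$

*Proof.* Let $A_i=(z_iz_i^\top)^{1/2}$, let $\bar A$ be their average, and put $W=\frac1{2\tau}\big(\bar A+\frac R{d_1}I\big)\succ0$. Then $\operatorname{tr}W\le R/\tau$ and $\bar A\preceq2\tau W$. Define
$$X_i=W^{1/2}(W+A_i)W^{1/2},\qquad Q_i=W^{1/2}X_i^{-1/2}W^{1/2},\qquad P_i=I-Q_i .$$
The function $t^{-1/2}$ is operator decreasing and operator convex on $(0,\infty)$ [19, Chapter V]. From $X_i\succeq W^2$ we get $0\preceq Q_i\preceq I$. From $\frac1n\sum_iX_i\preceq(1+2\tau)W^2$ we get
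$$\frac1n\sum_iQ_i\succeq(1+2\tau)^{-1/2}I\succeq(1-\tau)I .$$

Set $|z|=(\operatorname{tr}W)^{1/2}\|W^{-1/2}z\|_2$. The Cauchy–Schwarz inequality gives $\|z\|_*\le|z|$. Direct multiplication gives $Q_i(W+A_i)Q_i=W$, so $\|W^{-1/2}Q_iA_i^{1/2}\|\le1$. Therefore
$$|Q_iz_i|^2=\operatorname{tr}W\cdot\|W^{-1/2}Q_iA_i\|_2^2\le\operatorname{tr}W\cdot\operatorname{tr}A_i\le R^2/\tau .\qquad∎$$

Lemma 3 bounds the average spread of the candidate means by $(2/B_\star)\,\mathbb ED_S$. For decorrelated families, the coefficient improves to 1. This is the source of the threshold $B=1$.

**Lemma 6 (Spread of the candidate means).** Let $\tau\in(0,1)$, let $S$ be uniform on a $\tau^5$-decorrelated family $\mathcal E$, and let $\bar\mu=\mathbb E\mu_S$. If $\frac1{|S|}\sum_{i\in S}\|z_i\|_*\le M$ for all $S\in\mathcal E$, then
$$\mathbb E\|\mu_S-\bar\mu\|_*\le\mathbb ED_S+7\tau M .$$

*Proof.* The case $M=0$ is trivial, so let $M>0$.

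*Step 1 (trimming).* Call $i$ heavy if $\|z_i\|_*>M/\tau$. Each $S\in\mathcal E$ contains at most $\tau|S|$ heavy indices. Apply Lemma 5 with $R=M/\tau$ and with the heavy messages replaced by zero. Then reset $P_i=I$ for heavy $i$. Put $u_i=(I-P_i)z_i$. Since $|S|\ge n/2$,
$$P_S:=\frac1{|S|}\sum_{i\in S}P_i\preceq3\tau I,\qquad|u_i|^2\le M^2/\tau^3 .$$

*Step 2 (the remainder concentrates).* Let $u_S=\frac1{|S|}\sum_{i\in S}u_i=\frac1n\sum_i(w_S)_iu_i$. Expanding in a basis that is orthonormal for $|\cdot|$ and using the covariance bound,
$$\mathbb E|u_S-\mathbb Eu_S|^2\le\frac{\tau^5n}{n^2}\sum_i|u_i|^2\le\tau^2M^2 .$$

*Step 3 (the trimmed part costs half the deviation).* Since $\sum_{i\in S}(z_i-\mu_S)=0$,
$$\mu_S-u_S=\frac1{2|S|}\sum_{i\in S}(2P_i-I)(z_i-\mu_S)+P_S\mu_S .$$
As $\|2P_i-I\|\le1$ and $\|\mu_S\|_*\le M$, we obtain $\|\mu_S-u_S\|_*\le D_S/2+3\tau M$. The claim follows from
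$$\mathbb E\|\mu_S-\bar\mu\|_*\le2\,\mathbb E\|\mu_S-u_S\|_*+\mathbb E|u_S-\mathbb Eu_S| .\qquad∎$$

**Proof of Theorem 3.** *Step 1 (the good set survives).* While $\mathcal G\in\mathcal E$, smoothness gives $a_{\mathcal G}\ge f(x)-\inf f$ by induction. A steepest-descent step of length $\eta$ from $x$ shows that $f(x)-\inf f\ge\eta\|\nabla f(x)\|_*-L\eta^2/2$. Together with Assumption 2, this shows that $\mathcal G$ is never deleted.

*Step 2 (number of rounds).* The second deletion test keeps all budgets nonnegative. Their sum over $\mathcal E$ starts at $|\mathcal E_0|\Delta$ and does not increase under deletions. Each update decreases it by
$$|\mathcal E|\big(\eta\|\bar\mu\|_*-L\eta^2/2\big)\ge|\mathcal E_0|\,\varepsilon_0^2/(4L).$$
So a phase has at most $1+4L\Delta/\varepsilon_0^2$ rounds. By Lemma 4, each completed phase deletes at least a fraction $\frac12e^{-4/\nu^2}$ of $\mathcal F$. Since $|\mathcal S|\le2^n$, there are at most $1+2ne^{4/\nu^2}$ phases.

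*Step 3 (accuracy).* Consider any execution of step 4 of the algorithm, and let $g=\mathbb E\|\mu_S\|_*$ for $S$ uniform on $\mathcal E$. Every $T\in\mathcal E\cup\{\mathcal G\}$ satisfies $D_T\le B\|\mu_T\|_*+\zeta$. Averaging Lemma 3 over $S\in\mathcal E$ gives
$$(B_\star-B)\|\mu_T\|_*\le B_\star\|\bar\mu\|_*+Bg+2\zeta .\tag{1}$$
Since $\|\bar\mu\|_*\le g$, $B<1$ and $B_\star<2$, it follows that
$$\frac1{|T|}\sum_{i\in T}\|z_i\|_*\le2\|\mu_T\|_*+\zeta\le M:=\frac{6(g+\zeta)}{B_\star-B}.$$

Set $\nu=\tau^5/2$ and $\xi=42\tau/(B_\star-B)$. By Lemmas 4 and 6,
$$g-\|\bar\mu\|_*\le Bg+\zeta+\xi(g+\zeta).$$
Choose $\tau$ so small that $\xi<1-B$ and $\frac{1+\xi}{1-B-\xi}\le\frac{1+\gamma}{1-B}$. Then
$$\|\bar\mu\|_*\le\varepsilon_0\quad\Longrightarrow\quad g\le t:=\frac{(1+\gamma)(\zeta+\varepsilon_0)}{1-B}.\tag{2}$$
At the output, (1) with $T=\mathcal G$ therefore yields
$$(B_\star-B)\|\nabla f(x)\|_*\le2(\zeta+\varepsilon_0)+Bt\le(1+\gamma)\frac{2-B}{1-B}(\zeta+\varepsilon_0).$$
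Taking $\varepsilon_0=(1-B)(B_\star-B)\varepsilon/4$ proves the first claim.

*Step 4 (the variant).* In step 2 of the algorithm, also delete every $S\in\mathcal E$ with $\|\mu_S\|_*\le t$. Stop when $\mathcal F$ is empty. By (2), the output test never succeeds, and the round bound is unchanged. The set $\mathcal G$ is eventually deleted, and only the new rule can delete it. In that round, $\|\nabla f(x)\|_*\le t\le(1+\gamma)\zeta/(1-B)+\varepsilon$. ∎

**Remark 2 (Other geometries).** The proof uses the nuclear norm only through Lemma 6, which passes to subspaces. Block-diagonal embedding therefore extends Theorem 3 to sign updates and to the tensorwise product norm of [5].

**Proof of Proposition 5.** (i) Run Algorithm 1 with a singleton $\mathcal E_0$ in each phase. There are at most $|\mathcal S|$ phases. Step 1 above, the bound on the phase length and inequality (1) hold in any norm. At the output, $g=\|\bar\mu\|_*\le\varepsilon_0$, so (1) proves the claim with $\varepsilon_0=(B_\star-B)\varepsilon/4$.

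(ii) We use the indistinguishability argument of [4, 7]. Let $G=n-b$, $L'=bL/G$, $a=\sqrt{2\Delta/L'}$ and $F_\pm(x)=\frac{L'}2(x_1\mp a)^2$. Let $n-2b$ workers hold the zero loss, $b$ hold $\frac GbF_+$, and $b$ hold $\frac GbF_-$. Either of the last two groups may be the Byzantine one. The objective is then $F_-$ or $F_+$, with heterogeneity $B_\star\|\nabla f\|_*$. The messages are the same in both cases, and every point satisfies
$$\|\nabla F_+\|_*+\|\nabla F_-\|_*\ge2L'a\ge2\sqrt{2\delta L\Delta}.$$

(iii) Apply Lemma 3 to each coordinate separately. The intervals with centers $\mu_S$ and radii $D_S/B_\star$ intersect pairwise, so they have a common point. These points form a vector $\hat z$. By Minkowski's inequality,
$$\|\hat z-\nabla f\|_2\le D_{\mathcal G}/B_\star\le(B/B_\star)\|\nabla f\|_2 .$$
Hence $\langle\nabla f,\hat z\rangle\ge\frac12\|\hat z\|_2^2$, and the step $x-\hat z/(2L)$ decreases $f$ by at least $\|\hat z\|_2^2/(8L)$. Stop once $\|\hat z\|_2\le(1-B/B_\star)\varepsilon$, which implies $\|\nabla f\|_2\le\varepsilon$. ∎

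## Appendix C: Analysis of the Optimal Aggregation-Based Method

**Lemma 7 (Minimax aggregator).** Let $0<\theta<B_\star/2$. In any norm, one can choose from the messages a point $\hat z$ and a direction $v\in\arg\max_{\|v\|\le1}\langle\hat z,v\rangle$ such that, for all $T\in\mathcal S$,
$$\|\hat z-\mu_T\|_*\le\frac{2D_T}{B_\star-2\theta},\qquad\langle\mu_T,v\rangle\ge\|\mu_T\|_*-\frac{D_T}\theta .$$
If $n-b$ messages coincide, then $(\hat z,v)$ depends only on their common value.

*Proof.* For probability vectors $\lambda$ on $\mathcal S$ and $\|v\|\le1$, consider
$$\Phi(\lambda,v)=\sum_S\lambda_S\big(\langle\mu_S,v\rangle-\|\mu_S\|_*+D_S/\theta\big).$$
By the minimax theorem, it has a saddle point $(\lambda,v)$, with $\lambda$ minimizing and $v$ maximizing. Put $\hat z=\sum_S\lambda_S\mu_S$ and $\bar D=\sum_S\lambda_SD_S$. Then $\langle\hat z,v\rangle=\|\hat z\|_*$. By Lemma 3,
$$\sum_S\lambda_S\|\mu_S\|_*-\|\hat z\|_*\le\sum_{S,S'}\lambda_S\lambda_{S'}\|\mu_S-\mu_{S'}\|_*\le2\bar D/B_\star .$$
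Comparing $\lambda$ with the point mass at $T$ now gives
$$0\le\Big(\frac1\theta-\frac2{B_\star}\Big)\bar D\le\Phi(\lambda,v)\le\langle\mu_T,v\rangle-\|\mu_T\|_*+\frac{D_T}\theta\le\frac{D_T}\theta .$$
This proves the second inequality and shows that $\bar D\le B_\star D_T/(B_\star-2\theta)$. The first inequality follows from $\|\hat z-\mu_T\|_*\le(\bar D+D_T)/B_\star$.

If $n-b$ messages equal $z$, take $\hat z=z$ and a fixed maximizer $v$ for $z$. Lemma 3 gives $\|\mu_T-z\|_*\le D_T/B_\star$, and hence $\langle\mu_T,v\rangle\ge\|\mu_T\|_*-2D_T/B_\star$. Both inequalities hold in this case too. ∎

**Proof of Theorem 4.** Apply Lemma 7 to the submitted momenta, with a measurable choice of saddle point. The aggregator is $(\delta,c)$-robust with $c\delta=2/(B_\star-2\theta)$, and the method is aggregation-based.

*Step 1 (momentum estimates, as in [5]).* We have $m_i^k=\sum_{j\le k}\pi_{k,j}g_i^j$, where $\pi_{k,0}=(1-\alpha)^k$ and $\pi_{k,j}=\alpha(1-\alpha)^{k-j}$ for $j\ge1$. These weights sum to one and satisfy
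$$\sum_j\pi_{k,j}^2\le(1-\alpha)^{2k}+\alpha,\qquad\sum_j\pi_{k,j}(k-j)\le\frac{1-\alpha}\alpha .$$
Let $\sigma_k=\kappa\sigma\big((1-\alpha)^k+\sqrt\alpha\big)$. By martingale orthogonality, the noise in each $m_i^k$ has Euclidean second moment at most $(\sigma_k/\kappa)^2$. Averaging over the good workers preserves this bound. Subtracting that average does not increase the mean second moment.

Write $\Gamma_k=\mathbb E\|\nabla f(x^k)\|_*$. Let $\mu^k$ and $D^k$ be the mean and the mean deviation of the good momenta. Assumptions 1–2 give
$$\mathbb E\|\mu^k-\nabla f(x^k)\|_*\le\frac{(1-\alpha)L\eta}\alpha+\sigma_k,\qquad\mathbb ED^k\le\zeta+B\sum_j\pi_{k,j}\Gamma_j+\sigma_k .$$

*Step 2 (descent).* By smoothness and Lemma 7,
$$f(x^{k+1})\le f(x^k)-\eta\Big(\|\nabla f(x^k)\|_*-2\|\mu^k-\nabla f(x^k)\|_*-\frac{D^k}\theta\Big)+\frac{L\eta^2}2 .$$
Take expectations, sum over $k<K$, and multiply by $\theta/(\eta K)$. The claim follows from Step 1, from $\theta\le1$, and from
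$$\sum_{k<K}\sum_j\pi_{k,j}\Gamma_j\le\frac{\Gamma_0}\alpha+\sum_{k<K}\Gamma_k,\qquad\frac1K\sum_{k<K}\sigma_k\le\kappa\sigma\Big(\sqrt\alpha+\frac1{\alpha K}\Big).\qquad∎$$
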